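# Constant-Overhead Group Membership under a Small Constant Rate of Asymmetric Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many control bits per frame $N$ stations on a time-triggered bus need in order to agree on their membership. An asymmetric fault is a frame that some stations miss. The protocols known to us either use $\Omega(k)$ bits to tolerate $k$ such faults per round or, like TTP, restore agreement by shutting stations down. We give a deterministic protocol with $O(1)$ bits per frame. Whatever the number of these faults, no two stations reach different verdicts on a frame. If any $N$ consecutive slots contain at most $N/3000$ faults, every working station reaches a verdict on every frame within one round.

Suppose next that $f\le N/3000$ stations may fail both to send and to receive, and that correct stations must never be excluded. We show that $\Theta(\log(2+f^2/N))$ bits per frame are then necessary and sufficient for deterministic protocols taking a constant number of rounds. With a specially designed static schedule, $O(\log N)$ bits per station tolerate any fixed fraction of such stations below one half. Our protocols run in polynomial time, given tables whose existence is proved by the probabilistic method. The constants are large.

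**Keywords:** group membership, time-triggered protocols, omission faults, interactive coding, communication complexity

## 1 Introduction

A fault-tolerant distributed system needs its working components to agree on who is working. On a time-triggered bus, $N$ stations broadcast in turn, and a station counts as a member if its last frame got through. The difficulty comes from *asymmetric faults*, in which a frame reaches some stations and not others. Bandwidth is reserved in advance, so the cost of a membership service is the worst-case number of bits that it adds to each frame.

The protocol TTP (Kopetz and Grünsteidl 1994) keeps this cost low by folding the sender's membership vector into a checksum. Bouajjani and Merceron (2006) analysed it under any number of asymmetric faults. They showed that the faults split the stations into classes, and that only one class, or *clique*, remains two rounds after the last fault. The other classes are shut down. In one of their examples, two faults leave one station out of four.

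Explicit acknowledgments are the alternative. One bit per frame handles isolated faults (Katz et al. 1997), and $k+1$ acknowledgments per frame handle $k$ faults per round (Barbosa and Karlsson 2006). This growth looks natural. Every station may have missed a different set of frames, and the acknowledgments can be missed in their turn. An error-correcting code does not apply directly, because the stations have no common message to encode.

Our main result is that the growth can be avoided. With a *constant* number of bits per frame, stations never reach conflicting verdicts, however many frames are missed. If at most $N/3000$ frames in any $N$ consecutive slots are faulty, all working stations decide on each frame before its sender's next slot. No fault-free round is needed and no station is shut down. For payloads of $p$ bits, $O(p+1)$ control bits also give every deciding station the content of each accepted frame.

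The construction starts from two ideas in the work of Bouajjani and Merceron. They describe how TTP compares states through checksums, and they verify it by replacing the stations' local variables with a few global counters. We build the protocol itself around a global state, which has two counters and a stack. Stations use checksums as equations from which they recover this state. When they have lost track of it, they steer all the states that they consider possible to a single one.

We then turn to $f$ faulty stations that may fail to receive as well as to send. Such a station can wrongly accuse a correct sender. For $f\le N/3000$, deterministic protocols and a constant number of rounds, we prove that protecting correct senders costs $\Theta(\log(2+f^2/N))$ bits per frame. The cost is thus constant exactly when $f=O(\sqrt N)$. If the faulty stations are Byzantine, it is $\Omega(f^2/N)$. Lastly, for omission faults, a specially designed static schedule raises the tolerated fraction of faulty stations to any constant below $1/2$, with $O(\log N)$ bits per station. All these results are asymptotic, and we do not claim that the protocols are practical.

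Section 2 describes the protocol, and Section 3 proves that it builds a common log. Sections 4 and 5 derive the membership results for the two fault models. Section 6 discusses related work and open questions.

## 2 Description of the Protocol

### 2.1 Bus, Faults and Requirements

The $N\ge2$ stations share a bus and a global clock. Time is divided into *slots*, which the stations own in a fixed cyclic order, the *ring*. A *round* consists of $N$ slots. The owner of a slot broadcasts a *frame*, made of a payload of $p\ge0$ bits and a control field of $b\ge1$ bits. We call $b$ the *overhead*. Plain membership is the case $p=0$. Logarithms are in base 2.

In each slot, every station either *hears* the frame unaltered or *misses* it. A sender hears its own frame. If the owner is silent, for instance because it has crashed, everybody misses the frame. A missed frame cannot be told from silence. Apart from these omissions, stations follow the protocol.

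Let $G$ be a set of stations. A slot is *good for $G$* if its owner is in $G$ and all of $G$ hears it. Otherwise it is *bad for $G$*. This covers two fault models.

- **Asymmetric faults.** Here $G$ is the set of stations that have not crashed, and each bad slot counts as one fault. The faults may strike different senders and receivers each time.
- **Faulty stations.** There are at most $f$ faulty stations, and $G$ is the set of the other, *correct*, ones. Every slot owned by a correct station is good. This is the general omission model of Perry and Toueg (1986).

A *verdict* on a frame either rejects it or accepts it with a payload. A station's latest verdicts form its membership vector. We consider four requirements.

- **Agreement.** All stations that reach a verdict on a frame reach the same one.
- **Validity.** A frame is accepted only if some station heard it, and then with its true payload. It is rejected only if some station missed it.
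- **Progress.** Every station of $G$ reaches a verdict.
- **Accuracy** (second model). No frame of a correct station is rejected.

### 2.2 The Global State

The core of the protocol runs for slots $1,\dots,T$. It builds a common log of $L=\lceil T/2\rceil$ *entries*, each of $w\ge1$ bits.

At the beginning of slot $t$, the *global state* consists of an integer *height* $h_t$, an integer *margin* $m_t\ge0$, and a *stack* $\sigma_t$ of $\max(h_t,0)$ entries, indexed from 1. Initially $h_1=m_1=0$. No station is assumed to know this state. The *control point* is
$$z_t=(h_t+2t,\;m_t+2t)\in\mathbb Z^2 .$$
We use the maximum norm on $\mathbb Z^2$.

In slot $t$, a point $g=(g_1,g_2)\in\mathbb Z^2$ has *scale* $s=g_2-2t$ and *radius* $r=\lfloor (s+5)/10\rfloor$. It is *aligned* if both its coordinates are multiples of some $M\in\{1,2,4,\dots\}$ with $M\ge s/40$.

Each slot performs one of three moves.

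| Move | Legal when | New height and margin |
|---|---|---|
| PUSH$(e)$ | $m_t\le 8$ | $(h_t+1,\;m_t)$ |
| WAIT | always | $(h_t-1,\;m_t+1)$ |
| STEER$(g)$ | $g$ is aligned, $s\ge5$ and $\lVert g-z_t\rVert\le r$ | $(h_t-2,\;m_t-2)+\operatorname{sgn}(g-z_t)$ |

The sign is taken in each coordinate. PUSH$(e)$ appends the entry $e$ to the stack, provided $h_t\ge0$. The other two moves truncate the stack to its new height. A silent slot counts as a WAIT that nobody hears.

The *target* of STEER$(g)$ is $g$. The target of a PUSH is $z_t$, which is aligned because its scale is at most 8. Three facts follow from the definitions.

**(F1)** A legal STEER has $r\ge1$ and $m_t\ge s-r\ge 9r-5\ge4$. It lowers the height and the margin by 1, 2 or 3 each. In particular, the margin never becomes negative.

**(F2)** Every move changes each coordinate of the control point by an amount in $[-1,3]$. STEER$(g)$ changes the control point by $\operatorname{sgn}(g-z_t)$.

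**(F3)** If $t=u+n$ with $n\ge1$, then $h_u-3n\le h_t\le h_u+n$, and $\sigma_u$ and $\sigma_t$ agree at all indices up to $h_u-3n$.

Since $m_t<t$, (F1) and (F2) place every target of slot $t$ in $[-2t,4t]^2$.

For each slot $t$ we fix two $\mathbb F_2$-linear maps $\alpha_t$ and $\beta_t$, called *fingerprints*, which are chosen in Section 3.2. The map $\alpha_t$ acts on fixed-length binary encodings of targets. The map $\beta_t$ acts on pairs $(h,\sigma)$, with $h$ written in binary and $\sigma$ padded with zeros to $T$ entries. The control field of slot $t$ contains:

- the kind of the move;
- for a STEER or a PUSH, the fingerprint $\alpha_t(g)$ of its target $g$;
- for PUSH$(e)$, also $\beta_t(h_t,\sigma_t)$ and the entry $e$.

### 2.3 Local Information

Every station $j$ maintains the following information, whether or not it owns one of the $T$ slots.

**Possible control points.** The set $Z_j$ is initially $\{z_1\}$. An *explanation* of slot $t$ is a point $z\in Z_j$ together with a move that is legal at $z$, where the entry of a PUSH is ignored. If $j$ hears the frame, the kind of the move and the fingerprint of its target must match the frame. The new $Z_j$ is the set of control points to which the explanations lead.

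Station $j$ *locates* slot $t$ if it hears a STEER or a PUSH and all explanations have the same target. Locating a PUSH reveals $h_t$.

**Equations.** For every PUSH slot $u$ that it has located, $j$ has an unknown word $x_u$ of $\max(h_u,0)$ entries. It requires $\beta_u(h_u,x_u)$ to equal the fingerprint that it heard. For any two such slots $u<v$, it requires $x_u$ and $x_v$ to agree at all indices up to $h_u-3(v-u)$. These conditions form a linear system over $\mathbb F_2$.

Station $j$ *reads* slot $t$ if it locates a PUSH there and, at the end of that slot, all solutions have the same $x_t$. It then applies the PUSH to $x_t$ and stores the result as $\tau_j$. Initially $\tau_j$ is empty.

**A counter.** The counter $Q_j$ bounds the number of unknown entries on top of the stack. It starts at 0. It is reset to 0 when $j$ reads a slot, and becomes $\max(Q_j-1,0)$ when $j$ hears a WAIT or a STEER. In every other slot it increases by 1.

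### 2.4 Sending and Deciding

The owner $j$ of slot $t$ applies the first rule that fits.

1. If $Q_j=0$ and $Z_j$ is a single point, whose margin is at most 8, it truncates $\tau_j$ to the height of this point and takes the result as $\sigma_t$. It sends PUSH$(e)$. The application chooses $e$ as a function of $\sigma_t$ and of the private input of $j$.
2. If some STEER$(g)$ is legal at every point of $Z_j$, it sends such a move, say with the lexicographically first $g$.
3. Otherwise it sends WAIT.

A station *decides* when it reads a slot $t$ with $h_{t+1}-3(T-t)\ge L$. It then outputs the first $L$ entries of $\tau_j$.

There are only $O(T^2)$ control points and targets, and reading is Gaussian elimination. Apart from the application's choice of $e$, local computation is therefore polynomial in $T$ and $w$.

### 2.5 Example

We write points as pairs (height, margin). Suppose that everybody knows the state $(20,0)$ and its stack. The owner pushes, and all other stations miss the frame. Assume that no further fault occurs.

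| After | States that the other stations consider possible |
|---|---|
| the missed frame | $(21,0)$ and $(19,1)$ |
| four WAITs | $(17,4)$ and $(15,5)$ |
| a STEER towards $(16,5)$ | $(14,3)$ |

The WAITs remove the unknown entry and raise the margin until one STEER is legal in both states. That STEER merges them. If its fingerprint identifies its target, pushing resumes. The other stations never learn what the missed frame was.

## 3 Proving Agreement and Progress

We begin by showing that whatever a station infers about the global state is true. This gives agreement for any number of faults and any fingerprints. Next we choose the fingerprints so that almost all frames that a station hears are also understood. A potential function then charges the lost time to the other frames.

### 3.1 Agreement for Any Number of Faults

**Lemma 1.** *In every execution, the following hold for every slot $t$ and station $j$.*

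1. *At the beginning of the slot, $z_t\in Z_j$, and the entries of $\sigma_t$ with index at most $h_t-Q_j$ form a prefix of $\tau_j$.*
2. *The move of the slot is legal, and any fingerprints sent are those of the true target and stack.*
3. *If $j$ locates the slot, it finds the true target. If it reads the slot, it obtains $\tau_j=\sigma_{t+1}$.*

*Proof.* We use induction on $t$. Item 1 holds initially, and it implies item 2 by the sending rules. The true control point and move are therefore an explanation, so $z_{t+1}$ belongs to the new $Z_j$. By (F3), the true stacks solve the linear system. This proves item 3.

It remains to carry the prefix property to slot $t+1$. This is immediate if $j$ reads slot $t$. Otherwise $h-Q_j$ does not increase. Indeed, a heard WAIT or STEER lowers $h$ by at least 1 and $Q_j$ by at most 1. Any other slot raises $Q_j$ by 1 and $h$ by at most 1. Since a move preserves all entries of index at most $\min(h_t,h_{t+1})$, the property persists. ∎

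**Proposition 2.** *In every execution, all stations that decide output the same word $e_1\cdots e_L$. If some station decides, there are slots $t_1<\dots<t_L$ such that the owner of $t_i$ chose $e_i$ from its input and from $e_1\cdots e_{i-1}$.*

*Proof.* Suppose that a station decides in slot $t$. Each of the remaining $T-t$ slots lowers the height by at most 3, so the first $L$ entries are never removed. The output is thus a prefix of $\sigma_{T+1}$.

Let $t_i$ be the last slot that pushes an entry of index $i$. The entries below it do not change afterwards, and by Lemma 1 the owner of $t_i$ knew them. ∎

We call the owner of $t_i$ the *author* of $e_i$.

### 3.2 Choosing the Fingerprints

We treat two kinds of *labels* in parallel: targets, and pairs $(h,\sigma)$. Let $1\le u<t$.

- A target $g'$ of slot $t$ *may follow* a target $g$ of slot $u$ if some legal sequence of moves from the initial state has both.
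- A pair of slot $t$ *may follow* a pair of slot $u$ if the two satisfy (F3).

Slot 0 has a single dummy label. It may be followed by every label that occurs in slot $t$ in some legal sequence of moves.

**Lemma 3.** *At most $c^{\,n}$ labels of slot $u+n$ may follow a given label of slot $u$, where $c=2^{13}$ for targets and $c=2^{7w}$ for pairs.*

*Proof.* For pairs, there are at most $4n+1$ heights and at most $4n$ free entries, and $(4n+1)2^{4wn}\le2^{7wn}$. This includes the case $u=0$. For targets with $u=0$, there are at most $(6n+1)^2\le49^n$ possibilities.

Now let a target $g'$ of scale $s'$ follow a target $g$ of scale $s$, and put $\Delta=\|g'-g\|$. The definition of scale, the legality conditions and (F2) give
$$s-\Delta-2n\le s'\le s+\Delta,\qquad \Delta\le\frac{s+5}{10}+3n+\frac{s'+5}{10}.$$
Hence $9\Delta\le2s+40n$, and so $\Delta\le s/4+5n$.

If $s\le28n$, then $\Delta\le12n$. This leaves at most $(24n+1)^2\le625^n$ points.

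If $s>28n$, then $\Delta\le3s/7$ and $s'\ge s/2$. As $g'$ is aligned, its coordinates are multiples of the least $M\in\{1,2,4,\dots\}$ with $M\ge s/80$. Each coordinate then has at most $480/7+1<70$ values, and $70^2<2^{13}$. ∎

Let $S\subseteq\{1,\dots,T\}$. A *trail* on $S$ assigns a label $x_t$ to each $t\in S\cup\{0\}$ so that each label may follow the preceding one. A slot $t\in S$ is *ambiguous* for this trail if some trail $x'$ on $S\cap[1,t]$ has $x'_t\ne x_t$ but has the same fingerprints as $x$ throughout $S\cap[1,t]$. Put $\delta=10^{-4}$.

**Lemma 4.** *For either kind of label, let the fingerprints be independent uniformly random linear maps with $\ell=(2\log c+4)/\delta$ output bits. With probability at least $1-2^{-T}$, every trail on every set $S$ has at most $\delta T$ ambiguous slots.*

*Proof.* Suppose that a trail $x$ on $S$ has more. Take its last ambiguous slot $t$ and a witness $x'$. Let $u$ be the last element of $S\cup\{0\}$ before $t$ with $x'_u=x_u$. In every slot of $S\cap(u,t]$, the two trails have different labels and equal fingerprints. Repeat this with the last ambiguous slot not exceeding $u$, and so on. We obtain disjoint intervals that cover all ambiguous slots.

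Record $S$, the trail $x$, the intervals, and the part of each witness inside its interval. There are $2^T$ choices for $S$, at most $c^T$ for $x$, and at most $4^T$ for the intervals. A witness on $(u,t]$ continues from $x_u$, so by Lemma 3 it has at most $c^{\,t-u}$ choices. In all there are at most $(8c^2)^T$ possible records.

A fixed record demands a collision between two given distinct labels in each of more than $\delta T$ slots. These events are independent, and each has probability $2^{-\ell}$. The record therefore occurs with probability at most $2^{-\ell\delta T}=(16c^2)^{-T}$. A union bound finishes the proof. ∎

From now on we fix maps $\alpha_t$ and $\beta_t$ with this property. They serve for all inputs and all fault patterns, so the protocol is deterministic. Its control field has $2+w+10^4(14w+34)=O(w)$ bits.

### 3.3 Proving Progress

Fix a set $G$ for which at most $T/1500$ slots are bad. Consider an imaginary *observer* that hears exactly the good slots and keeps the information of Section 2.3. We write $Z$ and $Q$ for its set and counter, and $d$ for the diameter of $Z$. Lemma 1 applies to the observer too.

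Every $j\in G$ knows at least as much as the observer. By induction, $Z_j\subseteq Z$ and the explanations of $j$ are among the observer's. So $j$ locates every slot that the observer locates. Its linear system then contains the observer's, so it reads every slot that the observer reads. Consequently $Q_j\le Q$.

A slot is *regular* if it is good and is a WAIT, a STEER that the observer locates, or a PUSH that the observer reads. Let $E$ be the number of other slots.

Consider first the trail of true targets on the good STEER and PUSH slots. If the observer fails to locate one of these slots, some explanation has a wrong target. This explanation extends backwards to a legal sequence of moves that matches all earlier good frames. The slot is therefore ambiguous.

Consider next the trail of true pairs on the PUSH slots that the observer locates. If it fails to read one of them, a wrong solution of its system shows that the slot is ambiguous. Lemma 4 now gives
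$$E\le \frac{T}{1500}+2\delta T\le\frac{T}{1148}.\tag{1}$$

The next lemma says that a margin proportional to the uncertainty is enough to steer.

**Lemma 5.** *If the true margin $m$ satisfies $m\ge9$ and $m\ge9d$, then some STEER is legal at every point of $Z$.*

*Proof.* Let $M$ be the largest power of two not exceeding $\max(1,m/15)$, so that $M>m/30$. Round each coordinate of the centre of the bounding box of $Z$ to a nearest multiple of $M$, and call the result $g$. Every point of $Z$ is within $\Delta=(d+M)/2$ of $g$.

We have $11\Delta\le 11m/18+11M/2\le m+5$, both when $M\le m/15$ and when $M=1$. Since $m\ge9$, it follows that $\Delta\le m/7$.

The true control point is in $Z$, so the scale $s$ of $g$ satisfies $|s-m|\le\Delta$. Hence $s\ge6m/7>5$. Also $s\le8m/7<40M$, so $g$ is aligned. Finally $s+5\ge m+5-\Delta\ge10\Delta$. Distances are integers, so every point of $Z$ lies within the radius of $g$. ∎

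Define
$$\Psi=\max(0,\,9d-m),\qquad \Phi=\Psi+Q .$$
A slot is *clean* if it is regular and begins with $\Phi=0$.

**Proposition 6.** *At most $41E$ slots are not clean. In a clean slot, every station of $G$, if it were the owner, would choose a PUSH when $m\le8$ and a STEER when $m\ge9$.*

*Proof.* Initially $\Phi=0$. By (F1) and (F2), any slot raises $d$ by at most 4 and lowers $m$ by at most 3. It raises $Q$ by at most 1. So it raises $\Phi$ by at most 40.

We claim that a regular slot changes $\Phi$ to at most $\max(0,\Phi-1)$. Primes denote values after the slot.

- After a regular PUSH, $d'=Q'=0$, so $\Phi'=0$.
- A regular WAIT translates $Z$ and raises $m$ by 1. It also gives $Q'=\max(0,Q-1)$. The claim follows.
- A regular STEER gives $Q'=\max(0,Q-1)$ as well, so it suffices to treat $\Psi$.

In the last case, all explanations have the same target $g$. Their points lie within its radius $r\ge1$, and each coordinate moves one step towards $g$ unless it is already there. In coordinate $i$, let $I$ be the interval spanned by these points. If $I$ is a single point, it remains one. If it is longer and contains $g_i$, it shrinks by at least 1. If it does not contain $g_i$, it has length at most $r-1$ and is translated. Thus $d'\le\max(d,r)-1$. By (F1), $m\ge9r-5$ and $m'\ge m-3$, so
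$$9d'-m'\le\max(9d-m,\;9r-m)-6\le\max(9d-m-6,\;-1).$$
This proves the claim.

It follows that at most $40E$ regular slots begin with $\Phi>0$, which gives the first statement.

If $\Phi=0$, then $Q=0$ and $m\ge9d$. For $m\le8$ this forces $d=0$, and rule 1 applies to every station of $G$. For $m\ge9$, rule 1 does not apply, and rule 2 does by Lemma 5. ∎

**Theorem 7.** *For all $T,w\ge1$, the protocol with the fingerprints of Lemma 4 has overhead $O(w)$ and satisfies Proposition 2 in every execution. If at most $T/1500$ slots are bad for $G$, every station of $G$ decides.*

*Proof.* By Proposition 6, no clean slot is a WAIT, so there are at most $41E$ WAITs. Only a WAIT raises the margin, and only by 1, while every STEER lowers it. So there are at most $41E$ STEERs. All but at most $82E<T$ slots are therefore clean PUSHes.

Let $t$ be the last clean PUSH. Then $T-t\le82E$, and all of $G$ reads slot $t$. Compared with a PUSH, a WAIT loses 2 units of height and a STEER loses at most 4. Hence $h_{t+1}\ge t-246E$. By (1),
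$$h_{t+1}-3(T-t)\ \ge\ T-4\cdot82E-246E\ =\ T-574E\ \ge\ T/2 .$$
The left side is an integer, so it is at least $L$. ∎

## 4 Membership: the Asymmetric Faults Case

Cut the ring into two arcs of $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ stations. Each time the $T$ stations of an arc speak, their control fields run a fresh instance of the protocol. This instance judges the $n\le T+1$ frames that the other arc has just sent.

A station's *report* on a frame is its payload if the station heard it, and $\bot$ otherwise. A report fits in $p+1$ bits.

**Theorem 8.** *For all $N\ge2$ and $p\ge0$, there is a deterministic protocol on the ring with overhead $O(p+1)$ that satisfies Agreement and Validity under any pattern of omissions. If at most $N/3000$ of the $N-1$ slots after a frame are bad for $G$, every station of $G$ reaches a verdict on that frame before its sender's next slot.*

*Proof.* Take $w=8(p+1)$. Divide the $n$ frames into $\lceil n/8\rceil\le L$ groups of at most eight. Entry $i$ consists of its author's reports on group $i$, and the remaining entries are zero. A deciding station accepts a frame if the log gives a payload for it, and rejects it otherwise.

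Proposition 2 gives Agreement. It also shows that each verdict is some station's report, which gives Validity.

The $T$ slots of the instance are among the $N-1$ slots after the frame. If $k$ of them are bad, then $1500k\le N/2$, and so $1500k\le\lfloor N/2\rfloor\le T$. Theorem 7 applies. ∎

Since authors belong to the other arc, a frame that only its sender heard is never accepted. A station that reaches no verdict knows this, and it can take part in the next instance without a re-integration procedure. In particular, two cliques with conflicting verdicts never exist, even temporarily.

## 5 Membership: the Faulty Stations Case

Theorem 8 also gives Agreement, Validity and Progress when at most $N/3000$ stations are faulty. It does not give Accuracy, because a faulty author may report $\bot$ for a correct sender. We now determine the cost of preventing this.

### 5.1 Protecting the Correct Stations

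**Theorem 9.** *For $1\le f\le N/3000$, there is a deterministic protocol on the ring with overhead $O(p+\log(2+f^2/N))$ that gives all the guarantees of Theorem 8 and also satisfies Accuracy whenever at most $f$ stations are faulty.*

*Proof.* The first $\lceil n/8\rceil$ entries are as in Theorem 8. The frames reported there as $\bot$ form a queue of *suspects*. Put $W=\lceil72f^2/T\rceil$.

Each later entry examines the first $W$ suspects, or all of them if there are fewer. If its author heard one of them, the entry is a *removal*. It gives the rank and payload of the first such frame, which is accepted and leaves the queue. Otherwise the entry is a *rotation*, which moves the examined suspects to the back of the queue. The suspects left after entry $L$ are rejected.

An author knows all earlier entries, so it knows the queue. Entries have $O(p+\log(W+1))$ bits, which gives the stated overhead. Agreement, Validity and Progress follow as before.

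Suppose that at most $f$ stations are faulty. A station owns at most one slot of the instance, so at most $f$ entries have faulty authors. A suspect has a faulty sender or was reported by a faulty author. Hence there are at most $9f$ suspects, and at most $9f$ removals.

Assume that the frame of a correct station is rejected. No removal increases its rank in the queue, and a rotation that does not examine it lowers its rank by $W$. So among any $\lceil9f/W\rceil$ successive rotations, one examines it. The author of that rotation missed the frame and is therefore faulty. There are thus fewer than $(f+1)\lceil9f/W\rceil$ rotations. The number of later entries is then less than
$$9f+2f\Big(\frac{9f}{W}+1\Big)\ \le\ \frac{11T}{1500}+\frac T4\ <\ \frac T3 .$$
But $T\ge1500$, so this number is $L-\lceil n/8\rceil\ge3T/8-1>T/3$, a contradiction. ∎

### 5.2 Lower Bounds

The lower bounds hold for any fixed schedule and under weaker requirements. We fix the payloads, and we allow a station to stay silent on purpose. A slot then carries one of $K=2^b+1$ values.

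**Theorem 10.** *Let $1\le f\le N-2$. Consider a deterministic protocol with a fixed schedule in which each station owns at most $R$ slots. Suppose that, whenever at most $f$ stations are faulty, all correct stations output the same set of stations, which contains every correct station and no station that was crashed from the start.*

1. *If faulty stations may omit to send and to receive, then $R(b+1)\ge\log\big(f^2/(4N)\big)$.*
2. *If faulty stations may behave arbitrarily (Byzantine faults), then $R(b+1)\ge f^2/(4N)$.*

*Proof.* Fix a set $A$ of $a=\lceil f/2\rceil$ stations, and let $B$ be its complement. Note that $a(f-a+1)\ge f^2/4$.

For a family $x=(x^j)_{j\in B}$ of subsets of $A$, define an execution $\mathcal E_x$ as follows. Everybody hears the frames of $B$. Stations of $A$ do not hear one another. A station $j\in B$ misses all frames of $i\in A$ if $i\in x^j$, and hears them all otherwise. Taking $A$ as the faulty set, we see that the stations of $B$ have a common output $Y(x)$.

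The frames of $A$ depend only on the earlier frames of $B$. A frame of $j\in B$ depends only on these and on $x^j$. So the families $x$ that produce a given sequence of frames of $B$ form a product set.

Call a nonempty product $\prod_jX_j$ a *box* if the frames of $B$ are constant on it. On a box, the output of $j$ depends only on $x^j$. As $|B|\ge2$, the set $Y$ is constant there. For every box and every $i\in A$ we have two facts.

**(a)** *If $i\in Y$, then for some $j$ no member of $X_j$ contains $i$.* Otherwise the box contains an $x$ in which all of $B$ misses $i$. The stations of $B$ cannot distinguish $\mathcal E_x$ from an execution in which $i$ was crashed from the start.

**(b)** *If $i\notin Y$, then for more than $f-a$ stations $j$ every member of $X_j$ contains $i$.* Otherwise the box contains an $x$ for which $C=\{j:i\in x^j\}$ has at most $f-a$ elements. The faulty set $(A\setminus\{i\})\cup C$ then accounts for all omissions in $\mathcal E_x$. So $i$ may be correct, and the stations of $B\setminus C$ must include it.

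*Part 1.* Call a collection of subsets of $A$ *$q$-covering* if every subset of $A$ of size at most $q$ lies in one of its members. If a $Kq$-covering collection is split into $K$ parts, one part is $q$-covering. Otherwise we could choose an uncovered set for each part, and their union would lie in no member.

Start with each $X_j$ equal to the collection of all subsets of size at most $K^R$. Go through the slots in order, keeping all frames so far constant on $\prod_jX_j$. In a slot of $j\in B$, split $X_j$ according to the value that $j$ sends. Keep a part that loses at most a factor $K$ in the covering parameter.

We end with a box in which every $X_j$ is 1-covering. By (a), $Y$ contains no element of $A$. By (b), any $x$ in the box satisfies
$$f^2/4\ \le\ a(f-a+1)\ \le\ \sum_{j\in B}|x^j|\ \le\ NK^R .$$
Since $\log K\le b+1$, part 1 follows.

*Part 2.* With Byzantine faults, (a) holds for more than $f-a$ stations $j$. Otherwise the box contains an $x$ in which only a set $C\subseteq B$ of at most $f-a$ stations hears $i$. Let $i$ be crashed from the start, and let the other stations of $A\cup C$ act as in $\mathcal E_x$. The correct stations $B\setminus C$ notice no difference and include $i$, which is forbidden.

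Together with (b), this shows that every box fixes at least $a(f-a+1)$ of the bits that describe $x$. So a box contains at most a fraction $2^{-f^2/4}$ of all families. At most $K^{RN}$ boxes cover them all, whence $RN\log K\ge f^2/4$. ∎

The protocol of Theorem 9 judges the first frame of every station within two rounds, and it meets the hypotheses of part 1. We obtain a tight bound.

**Corollary 11.** *Fix $R\ge2$, and let $p=0$ and $1\le f\le N/3000$. Among deterministic protocols on the ring that achieve all four requirements within $R$ rounds against $f$ stations with send and receive omissions, the least overhead is $\Theta(\log(2+f^2/N))$.*

### 5.3 Tolerating Almost Half of the Stations

On the ring, the faulty stations may own long runs of consecutive slots. A designer who chooses the static schedule can avoid this. We combine Theorem 7 with the committee method of Bracha (1987) and the ballots of Lamport (1998).

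**Theorem 12.** *Fix $0<\gamma<1/2$. For every $N\ge2$ there is a fixed schedule, made of one round of payload frames followed by $O(1)$ slots per station, and a deterministic protocol that judges the payload frames using frames of $O(p+1)$ bits. It satisfies Agreement and Validity under any pattern of omissions. It satisfies Progress whenever at most $(1/2-\gamma)N$ stations are faulty. With frames of $O(p+\log N)$ bits, it also satisfies Accuracy under this bound. The implied constants depend on $\gamma$.*

*Proof.* **Committees.** We use the following standard fact, obtained by taking powers of constant-degree expanders (see Hoory et al. 2006). For each $\lambda>0$ there is a $D$ such that, for every $N$, some $D$-regular multigraph on $N$ vertices has a normalized adjacency matrix $P$ with $\|Py\|_2\le\lambda\|y\|_2$ for all vectors $y$ of sum zero.

Take $\lambda^2=\gamma^2/1500$, with the stations as vertices. The neighbours of a vertex, counted with multiplicity, form a *committee* of $D$ *seats*.

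Let $F$ be a faulty set with $|F|\le(1/2-\gamma)N$, and put $y=\mathbf 1_F-(|F|/N)\mathbf 1$. If the committee of $v$ has no correct majority, then $(Py)_v\ge\gamma$. Since $\|y\|_2^2\le N$, there are at most $N/1500$ such committees.

**Virtual slots.** We run the protocol of Section 2 for $T=4N$ virtual slots, using each committee four times. In a virtual slot, each seat *proposes* the control field that its station would send as owner. Order the fields so that WAIT is lowest, PUSHes of the zero entry come next, and all other fields are higher.

Each seat holds a pair (stamp, value), initially (0, its proposal). For $i=1,\dots,D$, ballot $i$ runs as follows.

1. Every seat broadcasts its pair.
2. If seat $i$ heard more than $D/2$ pairs, it broadcasts the value of the lexicographically largest one.
3. Every seat that hears this value $v$ sets its pair to $(i,v)$ and broadcasts a vote for $v$.

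A station *hears* the virtual slot if it hears more than $D/2$ votes in one ballot. Each station owns $4D(2D+1)$ of the real slots used.

Suppose that a majority votes for $v$ in ballot $i$. Every later majority of pairs contains a stamp of at least $i$. By induction, all pairs with such stamps have value $v$. So at most one value ever receives a majority of votes. The move of the virtual slot is that of a seat which proposed this value, and that seat's station counts as the owner. If there is no such value, the move is a WAIT that nobody hears. Lemma 1 and Proposition 2 hold as before.

Call a virtual slot good if its committee has a correct majority. All correct stations then hear it, at the latest in the first ballot led by a correct seat. By induction on the ballots, any value voted for is the largest proposal of some majority of seats. In a good slot, it is therefore at least the proposal of some correct station.

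Section 3.3 uses only two properties of a good slot: all of $G$ hears it, and it is a WAIT only if some station of $G$ would have chosen WAIT. Both hold here. At most $T/1500$ virtual slots are bad, so Proposition 6 and Theorem 7 apply, with $L=2N$.

**Entries.** For the first protocol, entry $i\le N$ is its author's report on station $i$, and the other entries are zero. This gives Agreement, Validity and Progress.

For the second, an author writes the name and payload of a station that it heard and that is not yet listed in the stack. If there is none, it writes the zero entry. Exactly the listed frames are accepted. No name occurs twice, so at least $N$ entries are zero. The author of a zero entry missed every rejected frame, which gives Validity.

By (1) and Proposition 6, at most $41E\le N/7$ slots are not clean. So some zero entry was pushed in a clean slot. There $m\le8$, and every correct seat proposed a PUSH. By the order on fields, some correct station proposed the zero entry. It heard all correct stations, so all of them are listed. This gives Accuracy. ∎

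The threshold $1/2$ cannot be improved while Agreement remains unconditional. This is the usual partition argument (compare Neiger and Toueg 1990). If $f\ge N/2$, split the stations into two sets of size at most $f$ that never hear each other. Each side must act as if the other were silent but listening. By Progress and Validity, it accepts its own frames and rejects the others, which contradicts Agreement.

## 6 Conclusion

On a time-triggered ring, a constant number of bits per frame is enough for membership under a small constant rate of asymmetric faults. Verdicts come within one round, and they stay consistent when that rate is exceeded. For deterministic protocols taking a constant number of rounds, with a small constant fraction of faulty stations, the overhead depends sharply on the kind of fault. It is $O(1)$ for send omissions, $\Theta(\log N)$ for send and receive omissions, and $\Omega(N)$ for Byzantine faults.

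**Related Work:** Bauer and Paulitsch (2000) proved clique avoidance in TTP for one fault, and Bouajjani and Merceron (2006) for any number, two rounds after the last. The one-bit protocol of Katz et al. (1997) assumes that faults arrive at least $N+1$ slots apart. The closest trade-off known to us uses $k+1$ acknowledgments for $k$ faults in $N$ consecutive slots (Barbosa and Karlsson 2006; Barbosa et al. 2007). Serafini et al. (2011) exchange $N$-bit vectors and also handle Byzantine faults. The specifications differ in detail. Several of these protocols expel a station for missing frames, whereas ours lets it recover them and keeps it as long as its own frames are accepted. For a small linear number of omission faults, Theorems 8 and 9 reduce the overhead from linear to constant and to logarithmic, respectively.

Our tools owe much to interactive coding. Rewinding a transcript and meeting at multiples of powers of two come from Schulman (1992; 1996). Lemma 4 is a relaxed tree-code property, in the spirit of the potent tree codes of Gelles et al. (2014). Raising and lowering the margin resembles the zooming quantizers of Brockett and Liberzon (2000). Theorem 10 uses the rectangle method (Kushilevitz and Nisan 1997).

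Two-party schemes for erasures, such as that of Gelles and Iyer (2018), rely on the same parties speaking repeatedly. Grossman et al. (2018) treat broadcast with independent random erasures, where everybody can learn all inputs with high probability. In our ring protocols the erasures are adversarial, each station speaks once per instance, and no wrong output is allowed. The STEER move and its potential function are the new ingredients that handle this setting.

**Future Work:** With our constants, the overhead in Theorem 8 is about $1.5\cdot10^6$ bits for $p=0$, so a practical version needs a much sharper analysis. We do not know how to construct the fingerprints deterministically in polynomial time, although random ones work with high probability and Agreement never depends on them. It also remains open whether every fraction of faulty stations below $1/2$ can be tolerated on the plain ring with the same overhead.
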